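# A note on the number of aggregates needed to estimate multivariate exponential smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate exponential smoothing can be estimated by fitting univariate models to linear combinations of the series. The META method of Poloni and Sbrana does so with $N(N+1)/2$ such aggregates. In this paper we ask how many are needed to retain the Fisher information of the model, when the aggregates and the rule for pooling their fits are chosen optimally. There are three thresholds. Identification requires $N(N+1)/2$ aggregates. Keeping the efficiency bounded away from zero over all models requires exactly $\lfloor N^2/4\rfloor$ more. Efficiency arbitrarily close to one requires exactly $N^2$. Between the first two thresholds, the worst-case efficiency is of the order of the square root of the smallest smoothing constant. We also give the asymptotic covariance of META, and show that META is efficient only for homogeneous models. Once a stochastic slope is added, no finite number of aggregates need be enough.

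## 1 Introduction

Univariate exponential smoothing is easy to fit, so it is attractive to estimate a multivariate model by calling a univariate routine several times. This note determines how many calls are needed.

We consider the model
$$
y_t=\mu_t+\epsilon_t,\qquad \mu_t=\mu_{t-1}+\eta_t,\qquad y_t\in\mathbb R^N,\quad N\ge2, \tag{1}
$$
where $\epsilon_t$ and $\eta_t$ are independent Gaussian white noises with covariances $\Sigma_\epsilon,\Sigma_\eta>0$. We observe $T$ differences $z_t=y_t-y_{t-1}$. They form an invertible VMA(1) process $z_t=u_t-\Theta u_{t-1}$, with autocovariances $\Gamma_0=\Sigma_\eta+2\Sigma_\epsilon$ and $\Gamma_1=-\Sigma_\epsilon$. The eigenvalues $\theta_i$ of $\Theta$ lie in $(0,1)$, and we call $\alpha_i=1-\theta_i$ the *smoothing constants*. The model is *homogeneous* if they are all equal, that is, if $\Sigma_\eta$ is a multiple of $\Sigma_\epsilon$.

Every aggregate $w^Tz_t$ is a scalar MA(1), and fitting it gives estimates of $w^T\Sigma_\eta w$ and $w^T\Sigma_\epsilon w$. A *design* is a finite set $W$ of nonzero weight vectors. The META estimator of Poloni and Sbrana [9] uses the design $\{e_i\}\cup\{e_i+e_j:i<j\}$.

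We allow any design of size $m$, even one tailored to the true model, and we pool its fits optimally. Its efficiency is the ratio of the asymptotic variance of maximum likelihood (ML) to that of the pooled estimator, for the least favourable scalar parameter. Put
$$
m_1=\frac{N(N+1)}2,\qquad m_2=m_1+\Big\lfloor\frac{N^2}4\Big\rfloor .
$$
Our main result, Theorem 11, gives the supremum of the efficiency over designs, in the worst model whose smoothing constants are at least $\alpha$:

| Number of aggregates | Efficiency |
|---|---|
| $m<m_1$ | $0$ |
| $m_1\le m<m_2$ | of order $\sqrt\alpha$ |
| $m_2\le m<N^2$ | bounded away from $0$ and $1$, uniformly in $\alpha$ |
| $m\ge N^2$ | $1$ |

With ten series, the thresholds are 55, 80 and 100.

The argument has three steps.

- Each univariate fit is a tangent line to one matrix-valued curve computed from the data (Section 3).
- Efficiency is therefore determined by the angle between two spaces of rational functions (Section 4).
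- A design that is too small misses a perturbation of the spectrum, which we write down using a Blaschke product. Explicit designs give matching bounds (Section 5).

Section 6 treats two models with a stochastic slope.

## 2 Literature review

The closest work is [9]. It proves that META is consistent and asymptotically normal, and leaves open its asymptotic covariance and its efficiency relative to ML. The same authors extended the method to the Hodrick–Prescott model [10] and to further vector moving averages [11]. McElroy and Roy [6] give another fast estimator for moving averages. The simplifications available in homogeneous models are described by Fernández and Harvey [2].

Similar devices are used for variance components. Searle and Rounsaville [12] recover covariance components from the analysis of a sum of two variables. Simultaneous diagonalization reduces the evaluation of a multivariate likelihood to univariate calculations; see Thompson et al. [13] and Meyer [7]. The likelihood equations in diagonal coordinates pair two filters for each pair of series, as in the source separation method of Pham and Garat [8]. This structure underlies our design of size $N^2$.

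Pooling auxiliary fits is a form of indirect inference (Gouriéroux, Monfort and Renault [4]; Gallant and Tauchen [3]). It is a familiar principle there that efficiency depends on how well the auxiliary scores span the true ones, and Proposition 4 is an instance of it. We are not aware of earlier results on how many aggregates such a span requires, beyond the count $m_1$ needed for identification.

## 3 Closed-form results

Throughout, $\int$ denotes the average over $\lambda\in[-\pi,\pi]$. We write
$$
s=2-2\cos\lambda,\qquad g_\psi=|1-\psi e^{\mathrm i\lambda}|^2=(1-\psi)^2+\psi s .
$$
The spectral density of $z_t$ is $f=\Sigma_\eta+s\Sigma_\epsilon$.

The eigenvalues of $\Sigma_\eta\Sigma_\epsilon^{-1}$ are $\alpha_i^2/\theta_i$ [9, Proposition 1]. Hence there are *canonical coordinates* in which
$$
\Sigma_\eta=\operatorname{diag}(\alpha_i^2),\qquad \Sigma_\epsilon=\operatorname{diag}(\theta_i),\qquad f=\operatorname{diag}(f_i),\quad f_i=g_{\theta_i}.
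$$
A change of coordinates maps designs to designs, so we use these coordinates unless stated otherwise. We put $E_{ii}=e_ie_i^T$, and $E_{ij}=e_ie_j^T+e_je_i^T$ for $i\ne j$.

Write $w^Tfw=\sigma_wg_{\psi_w}$ with $0<\psi_w<1$, and set $\alpha_w=1-\psi_w$. Comparing coefficients gives
$$
\sigma_w\alpha_w^2=\sum w_i^2\alpha_i^2,\qquad \sigma_w\psi_w=\sum w_i^2\theta_i,\qquad \sigma_w(1+\psi_w^2)=\sum w_i^2(1+\theta_i^2). \tag{2}
$$
Thus $|w|^2/2\le\sigma_w\le2|w|^2$. Also, $\psi_w/(1+\psi_w^2)$ is a weighted mean of the numbers $\theta_i/(1+\theta_i^2)$. So $\psi_w$ lies between the least and the greatest $\theta_i$ with $w_i\neq0$, strictly if these differ.

We need the Poisson kernel
$$
P_\psi=\frac{1-\psi^2}{g_\psi}=\operatorname{Re}\frac{1+\psi e^{\mathrm i\lambda}}{1-\psi e^{\mathrm i\lambda}}=1+2\sum_{k\ge1}\psi^k\cos k\lambda .
$$
With dots denoting derivatives in $\psi$,
$$
\dot P_\psi=\frac{2(1-\psi)^2-(1+\psi^2)s}{g_\psi^2},\qquad |\dot P_\psi|\le \frac2{g_\psi},\qquad|\ddot P_\psi|\le\frac4{g_\psi^{3/2}}. \tag{3}
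$$
By partial fractions,
$$
\frac{\operatorname{span}\{1,s\}}{g_\theta\, g_\psi}=
\begin{cases}\operatorname{span}\{P_\theta,P_\psi\},&\theta\ne\psi,\\ \operatorname{span}\{P_\theta,\dot P_\theta\},&\theta=\psi.\end{cases} \tag{4}
$$

We use the univariate estimator of [9]. Fix $\rho$ with $\max\theta_i<\rho<1$, and let $V_t(x)=\sum_{k=0}^{t-1}x^kz_{t-k}$. Then $\hat\psi_w$ minimizes $T^{-1}\sum_{t\le T}(w^TV_t(x))^2$ over $|x|\le\rho$, and $\hat\sigma_w$ is the minimum. We record the fit as the affine function
$$
\hat\ell_w(x)=\hat\sigma_w(1+\hat\psi_w^2-2\hat\psi_wx).
$$
It estimates $w^TL(x)w$, where $L(x)=\Gamma_0+2\Gamma_1x=\Sigma_\eta+2(1-x)\Sigma_\epsilon$. Finally, define
$$
G_T(x)=\frac{1-x^2}T\sum_{t=1}^TV_t(x)V_t(x)^T,
$$
and let $\operatorname{Tan}_\psi\phi$ be the tangent line to a function $\phi$ at $\psi$.

**Lemma 1.** *If $|\hat\psi_w|<\rho$, then $\hat\ell_w=\operatorname{Tan}_{\hat\psi_w}(w^TG_Tw)$.*

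*Proof.* The function $w^TG_T(x)w/(1-x^2)$ has the interior minimum $\hat\sigma_w$ at $\hat\psi_w$. Hence $w^TG_Tw$ touches the parabola $\hat\sigma_w(1-x^2)$ there. The tangent to this parabola at $\hat\psi_w$ is $\hat\ell_w$. ∎

## 4 Asymptotic properties

Let $Z$ be the centred Gaussian linear functional, on bounded even functions $H(\lambda)$ with symmetric matrix values, such that
$$
\operatorname{Var}Z(H)=2\int\operatorname{tr}(HfHf)=2\sum_{i,j}\int H_{ij}^2f_if_j .
$$
Let $\hat\Gamma_k=T^{-1}\sum_tz_tz_{t-k}^T$. The central limit theorem for sample autocovariances, with Bartlett's formula [5], reads as follows here. For finitely many lags $k$ and symmetric matrices $M$, the variables $\sqrt T\operatorname{tr}M(\hat\Gamma_k-\Gamma_k)$ converge jointly in distribution to $Z(M\cos k\lambda)$.

**Lemma 2.** *The process $X_T=\sqrt T(G_T-L)$ converges in distribution in $C^2[-\rho,\rho]$ to the process $X$ given by $\operatorname{tr}MX(x)=Z(MP_x)$. Moreover, uniformly over $|w|=1$,*
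$$
\sqrt T(\hat\ell_w-w^TLw)=\operatorname{Tan}_{\psi_w}(w^TX_Tw)+O_p(T^{-1/2}). \tag{5}
$$

*Proof.* Set $z_t=0$ for $t>T$, sum $V_tV_t^T$ over all $t\geq1$, and subtract the terms with $t>T$. This gives
$$
G_T(x)=\hat\Gamma_0+\sum_{k\ge1}(\hat\Gamma_k+\hat\Gamma_k^T)x^k-T^{-1}x^2V_T(x)V_T(x)^T .
$$
The last term is $O_p(T^{-1})$ in $C^2$. Since $z_t$ is Gaussian and 1-dependent, the second moments of $\sqrt T(\hat\Gamma_k-\Gamma_k)$ are bounded uniformly in $k$ and $T$. The tails of the series for $X_T$ are therefore uniformly small in $C^2$, and the first claim follows from the finite-dimensional limit.

Uniformly in $w$, the objective function differs by $O_p(T^{-1/2})$ in $C^2$ from
$$
\frac{w^TL(x)w}{1-x^2}=\sigma_w\Big(1+\frac{(x-\psi_w)^2}{1-x^2}\Big).
$$
The derivative of this function is $2\sigma_w(x-\psi_w)(1-x\psi_w)/(1-x^2)^2$. Hence, with probability tending to one, all minimizers are interior, and $\sup_w|\hat\psi_w-\psi_w|=O_p(T^{-1/2})$.

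Since $L$ is affine, Lemma 1 shows that the left side of (5) equals $\operatorname{Tan}_{\hat\psi_w}(w^TX_Tw)$. Replacing $\hat\psi_w$ by $\psi_w$ changes this by $O_p(T^{-1/2})$. ∎

**Corollary 3.** *In any coordinates, let $\gamma_k=v^T\Gamma_kw$. The asymptotic covariance of $\hat\ell_v(x)$ and $\hat\ell_w(y)$ is obtained by applying $\operatorname{Tan}_{\psi_v}$ in $x$ and $\operatorname{Tan}_{\psi_w}$ in $y$ to*
$$
\frac{2(\gamma_0^2+2\gamma_1^2)(1+xy)+8\gamma_0\gamma_1(x+y)+4\gamma_1^2(x^2+y^2)}{1-xy}+4\gamma_1^2xy .
$$

*Proof.* The covariance of $v^TX(x)v$ and $w^TX(y)w$ is $2\int P_xP_y(\gamma_0+2\gamma_1\cos\lambda)^2$. Expand the square and use $\int P_xP_y\cos k\lambda=\sum_{j\in\mathbb Z}x^{|j|}y^{|j-k|}$. ∎

The META estimates of $\Gamma_0$ and $\Gamma_1$ are fixed linear combinations of the fits. So Corollary 3 gives the covariance asked for in [9], for Gaussian noise.

We now define efficiency. A perturbation $(A,B)$ of $(\Sigma_\eta,\Sigma_\epsilon)$ changes $f$ by an element of
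$$
\mathcal D=\{A+sB:\ A,B\text{ symmetric}\}.
$$
For bounded even functions with symmetric matrix values, put
$$
\langle D,R\rangle=\tfrac12\int\operatorname{tr}(Df^{-1}Rf^{-1}),\qquad\|D\|^2=\langle D,D\rangle .
$$
On $\mathcal D$, the form $\|D\|^2$ is the Fisher information per observation, and its inverse is the asymptotic covariance of ML [1]. We call the functions $f^{-1}Df^{-1}$, $D\in\mathcal D$, the *scores*.

Given a design $W$, let $S_T$ list the estimates of $w^T\Sigma_\eta w$ and $w^T\Sigma_\epsilon w$ for $w\in W$, and let $\Omega$ be its asymptotic covariance. Let $S(D)$ list the numbers $w^TAw$ and $w^TBw$. Define
$$
I_W(D)=\sup_{c^T\Omega c\le1}(c^TS(D))^2,\qquad
\operatorname{eff}(W)=\min_{0\neq D\in\mathcal D}\frac{I_W(D)}{\|D\|^2},\qquad
\operatorname{eff}_m=\sup_{|W|\le m}\operatorname{eff}(W).
$$

To interpret this, suppose that a smooth function of $S_T$ is consistent for a smooth scalar parameter $\tau$ near the true model. Its gradient $c$ satisfies $c^TS(D)=d\tau(D)$. Its asymptotic variance $c^T\Omega c$ is therefore at least $\sup_Dd\tau(D)^2/I_W(D)$, and generalized least squares attains this bound. The variance of ML is $\sup_Dd\tau(D)^2/\|D\|^2$. Thus $\operatorname{eff}(W)$ is the efficiency described in Section 1. For the META design the map $S$ is bijective, so $\operatorname{eff}(W)$ is the efficiency of META itself.

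**Proposition 4.** *Let $\mathcal H_W=\operatorname{span}\{ww^TP_{\psi_w},\,ww^T\dot P_{\psi_w}:w\in W\}$, and let $\Pi_W$ be the orthogonal projection onto $f\mathcal H_Wf$. Then, for $D\in\mathcal D$,*
$$
I_W(D)=\sup_{0\neq H\in\mathcal H_W}\frac{\big(\int\operatorname{tr}HD\big)^2}{\operatorname{Var}Z(H)}=\|\Pi_WD\|^2. \tag{6}
$$

*Proof.* The two estimates supplied by $w$ are $\hat\ell_w(1)$ and $-\hat\ell_w'/2$. By Lemma 2, their limiting errors are $Z(ww^Tj_{\psi_w})$ and $Z(ww^Tk_{\psi_w})$, where
$$
j_\psi=P_\psi+(1-\psi)\dot P_\psi,\qquad k_\psi=-\dot P_\psi/2 .
$$
From $\int P_x\,(A+sB)=A+2(1-x)B$ we get $\int j_\psi D=A$ and $\int k_\psi D=B$.

So each vector $c$ corresponds to an $H\in\mathcal H_W$ with $c^T\Omega c=\operatorname{Var}Z(H)$ and $c^TS(D)=\int\operatorname{tr}HD$, and every $H$ arises in this way. The ratio in (6) equals $\langle fHf,D\rangle^2/\|fHf\|^2$. ∎

Call $R$ *invisible* to $W$ if $\int\operatorname{tr}HR=0$ for all $H\in\mathcal H_W$. By (6), every invisible $R\ne0$ gives the two bounds
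$$
I_W(D)\le\|D-R\|^2,\qquad I_W(D)\le\|D\|^2-\frac{\langle D,R\rangle^2}{\|R\|^2}. \tag{7}
$$

## 5 The number of aggregates

### 5.1 Full efficiency

All our obstructions come from one construction.

**Lemma 5.** *Let $W=W'\cup W''$, and let $M$ be symmetric with $w^TMw=0$ for all $w\in W'$. Put*
$$
h(\zeta)=\prod_{w\in W''}\Big(\frac{\zeta-\psi_w}{1-\psi_w\zeta}\Big)^2 .
$$
*For every real polynomial $p$, the function $R=M\operatorname{Re}\,(ph)(e^{\mathrm i\lambda})$ is invisible to $W$.*

*Proof.* By Poisson's formula, $\int P_x\,w^TRw=(w^TMw)\,p(x)h(x)$ for $-1<x<1$. This vanishes identically if $w\in W'$. It has a double zero at $\psi_w$ if $w\in W''$. ∎

Note that $|h|=1$ on the unit circle.

For a set $J$ of $n$ indices, let $\mathcal M_J$ consist of the symmetric matrices with $M_{ij}=0$ whenever neither $i$ nor $j$ is in $J$. Its dimension is $d(n)=nN-\binom n2$. If $|W'|<d(n)$, then some nonzero $M\in\mathcal M_J$ satisfies the hypothesis of Lemma 5.

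**Theorem 6.** *Let the distinct eigenvalues of $\Theta$ have multiplicities $n_1,\dots,n_k$, and put*
$$
m_*=\sum_ad(n_a)=N^2-\sum_a\binom{n_a}2 .
$$

*(a) $\operatorname{eff}_m=1$ if and only if $m\ge m_*$. In particular, the threshold is $N^2$ when the eigenvalues are distinct.*

*(b) In a homogeneous model, META has efficiency one. In any other model, every finite design has efficiency strictly less than one.*

*Proof.* *Sufficiency.* For $\delta>0$, let $W_\delta$ consist of

- the vectors $e_i$;
- the vectors $e_i+\delta e_j$ for all ordered pairs with $\theta_i\ne\theta_j$;
- the vectors $e_i+\delta e_j$ for the pairs $i<j$ with $\theta_i=\theta_j$.

It has $m_*$ elements. For $w=e_i+\delta e_j$, (2) gives $\psi_w=\theta_i+O(\delta^2)$. Hence, uniformly in $\lambda$,
$$
\delta^{-1}\big(ww^TP_{\psi_w}-E_{ii}P_{\theta_i}\big)=E_{ij}P_{\theta_i}+O(\delta),
$$
and the same holds with $\dot P$ in place of $P$.

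By (4), the scores are spanned by $E_{ij}P_{\theta_i},E_{ij}P_{\theta_j}$ for $\theta_i\ne\theta_j$, and by $E_{ij}P_{\theta_i},E_{ij}\dot P_{\theta_i}$ for $\theta_i=\theta_j$. Each of these is within $O(\delta)$ of $\mathcal H_{W_\delta}$. Proposition 4 gives $\operatorname{eff}(W_\delta)=1-O(\delta^2)$.

*Necessity.* If $m<m_1$, some nonzero $A$ has $w^TAw=0$ for all $w\in W$, so $\operatorname{eff}(W)=0$. This settles the case $k=1$, where $m_*=m_1$.

Let $k\ge2$. Let $\Delta$ be the smallest gap between distinct eigenvalues, and let $\alpha=\min\alpha_i$. Suppose $|W|\le m<m_*$, and assign each $w\in W$ to an eigenvalue nearest to $\psi_w$. Some eigenvalue $\theta$, with index set $J$, receives a set $W'$ of fewer than $d(|J|)$ vectors. Every $w\in W''=W\setminus W'$ satisfies $|\psi_w-\theta|\ge\Delta/2$, so $h(\theta)\ge(\Delta/2)^{2m}$.

Choose $M\in\mathcal M_J$ of unit Frobenius norm as in Lemma 5, and put
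$$
R=M\operatorname{Re}h,\qquad D=fMf/g_\theta .
$$
Whenever $M_{ij}\ne0$, one of $f_i,f_j$ equals $g_\theta$. Hence $D\in\mathcal D$. Poisson's formula and the bounds $\alpha^2\le f_i\le4$ give
$$
\langle D,R\rangle=\frac{h(\theta)}{2(1-\theta^2)},\qquad\|D\|^2\le\frac2{\alpha^2},\qquad\|R\|^2\le\frac1{2\alpha^4}.
$$
The second inequality in (7) now yields
$$
1-\operatorname{eff}(W)\ge\frac{\alpha^6h(\theta)^2}4\ge\frac{\alpha^6}4\Big(\frac\Delta2\Big)^{4m}. \tag{8}
$$
The last bound does not depend on $W$, which proves (a).

*Part (b).* In a homogeneous model all the $\psi_w$ equal the common eigenvalue. The matrices $ww^T$ of the META design span the symmetric matrices. By (4), $\mathcal H_W$ is then the whole space of scores.

Otherwise, let $\theta=\theta_i$ be the smallest eigenvalue and choose $j$ with $\theta_j>\theta$. Put $W'=\{w\in W:\psi_w=\theta\}$. By the observation following (2), these vectors have $w_j=0$. We may therefore take $M=E_{ij}/\sqrt2$ in the argument above. Since $h(\theta)>0$, the first inequality in (8) gives $\operatorname{eff}(W)<1$. ∎

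The design $W_\delta$ depends on the model, and its efficiency reaches one only in the limit. Both difficulties can be handled without further fits.

Estimate $\Sigma_\eta$ and $\Sigma_\epsilon$ from the symmetrized sample autocovariances. These pilot estimates are $\sqrt T$-consistent, and positive definite with probability tending to one. Let $v_1^Tz_t,\dots,v_N^Tz_t$ be canonical coordinates for the pilot model, with eigenvalues $\tilde\theta_i$. Set $\delta=T^{-1/4}$ and proceed as follows.

1. Fit the $N^2$ aggregates $v_i$ and $v_i+\delta v_j$, $i\ne j$.
2. Form the lines $\hat\ell_{ij}=(\hat\ell_{v_i+\delta v_j}-\hat\ell_{v_i}-\delta^2\hat\ell_{v_j})/(2\delta)$, and put $\Lambda_{ii}=\hat\ell_{v_i}$.
3. For $i<j$ with $|\tilde\theta_i-\tilde\theta_j|>\delta$, let $\Lambda_{ij}$ be the line agreeing with $\hat\ell_{ij}$ at $\tilde\theta_i$ and with $\hat\ell_{ji}$ at $\tilde\theta_j$. For the other pairs $i<j$, let $\Lambda_{ij}=\hat\ell_{ij}$.
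4. Define the symmetric matrix function $\hat L$ by $v_i^T\hat Lv_j=\Lambda_{ij}$ for $i\le j$.

**Proposition 7.** *In every model (1), $\hat L$ has the same limiting distribution as the ML estimator of $L$.*

*Proof.* Order the $\theta_i$ and the $\tilde\theta_i$ in the same way. Weyl's inequality gives $\tilde\theta_i-\theta_i=O_p(T^{-1/2})$. So, with probability tending to one, step 3 uses its first rule exactly when $\theta_i\ne\theta_j$.

We have $v_i^Tfv_j=\mathbf 1_{i=j}f_i+O_p(T^{-1/2})$. Hence $\psi_w=\theta_i+O_p(T^{-1/2})$ for both $w=v_i$ and $w=v_i+\delta v_j$. The uniform expansion (5) then gives
$$
\sqrt T(\hat\ell_{ij}-v_i^TLv_j)=\operatorname{Tan}_{\theta_i}(v_i^TX_Tv_j)+O_p(\delta+T^{-1/2}/\delta).
$$
Let $\mathcal C$ replace the $(i,j)$ entry of a matrix function by its chord through $\theta_i$ and $\theta_j$, or by its tangent there if $\theta_i=\theta_j$. With $U=[v_1\cdots v_N]$, we have shown that
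$$
\sqrt T\,U^T(\hat L-L)U=\mathcal C(U^TX_TU)+o_p(1).
$$

Now $U^T\Sigma_\eta U\to\Sigma_\eta$ and $U^T\Sigma_\epsilon U\to\Sigma_\epsilon$ in probability. By compactness, $U$ is within $o_p(1)$ of the group of orthogonal matrices commuting with $\operatorname{diag}(\theta_i)$. Conjugation by these matrices commutes with $\mathcal C$. Therefore $\sqrt T(\hat L-L)$ converges in distribution to $\mathcal CX$.

Let $\tau$ be a linear function of the parameters. By (4), $\tau(\mathcal CX)=Z(H)$ for a score $H=f^{-1}D_*f^{-1}$. Since $\mathcal C$ fixes affine functions, $\tau(D)=\int\operatorname{tr}HD=2\langle D_*,D\rangle$ for all $D\in\mathcal D$. Thus $\operatorname{Var}Z(H)=4\|D_*\|^2=\sup_D\tau(D)^2/\|D\|^2$, which is the variance of ML. ∎

### 5.2 Bounded loss of efficiency

In this subsection, the constants implied by $\lesssim$ and $\asymp$ depend only on $N$. We order the coordinates so that $\alpha_1\le\dots\le\alpha_N$. We repeatedly use $s\asymp\lambda^2$ and, uniformly for $0\le\psi<1$,
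$$
g_\psi\asymp(1-\psi)^2+s,\qquad\int g_\psi^{-1}\asymp(1-\psi)^{-1},\qquad\int g_\psi^{-2}\asymp(1-\psi)^{-3}.
$$

**Lemma 8.** *Let $D=A+sB$. Then*
$$
\|D\|^2\lesssim\sum_{i\le j}\Big(\frac{A_{ij}^2}{\alpha_i\alpha_j^2}+B_{ij}^2\Big). \tag{9}
$$
*If $I_W(D)\le1$, then every $w\in W$ with $|w|\asymp1$ satisfies*
$$
|w^TAw|\lesssim\alpha_w^{3/2},\qquad|w^TBw|\lesssim1. \tag{10}
$$

*Proof.* For (9), use $\int(f_if_j)^{-1}\le\alpha_j^{-2}\int f_i^{-1}$ and $s^2\lesssim f_if_j$.

For (10), write $\psi=\psi_w$. By (3),
$$
|k_\psi|g_\psi\le1,\qquad j_\psi g_\psi=\frac{\alpha_w^2\big((3+\psi)\alpha_w-s\big)}{g_\psi}.
$$
Therefore $\operatorname{Var}Z(ww^Tk_\psi)\lesssim1$ and $\operatorname{Var}Z(ww^Tj_\psi)\lesssim\alpha_w^6\int g_\psi^{-2}+\alpha_w^4\lesssim\alpha_w^3$. Now apply (6). ∎

**Lemma 9.** *In every model, (a) $\operatorname{eff}_{m_2}\gtrsim1$, and (b) $\operatorname{eff}_{m_1}\gtrsim\sqrt{\alpha_1}$.*

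*Proof.* In both parts we specify a design, assume $I_W(D)\le1$, and bound $\|D\|^2$. Both designs contain all the $e_k$, so (10) gives
$$
|A_{kk}|\lesssim\alpha_k^{3/2},\qquad|B_{kk}|\lesssim1. \tag{11}
$$

(a) For each $k$ and each $1\le t\le\max(k-1,N-k)$, include
$$
w=e_i+e_k+re_j,\qquad i=k-t,\quad j=k+t,\quad r=\alpha_k/\alpha_j\le1 .
$$
Here and below, terms with an index outside $\{1,\dots,N\}$ are omitted. The size of the design is at most $N+\sum_k\max(k-1,N-k)=m_2$.

By (2), $\alpha_w\lesssim\alpha_k$. Use (10), and remove the diagonal terms by (11), noting that $r^2\alpha_j^{3/2}\le\alpha_k^{3/2}$. We obtain
$$
|B_{ik}+rB_{kj}+rB_{ij}|\lesssim1,\qquad|A_{ik}+rA_{kj}+rA_{ij}|\lesssim\alpha_k^{3/2}. \tag{12}
$$
Every pair $i<k$ and every pair $k<j$ occurs in one of these relations.

The first relation bounds $B_{ik}$ in terms of entries in a later column. Downward induction on $k$ gives $|B_{ik}|\lesssim1$ for all $i<k$.

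For the second relation, we prove by upward induction on $k$ that $|A_{kj}|\lesssim\alpha_k^{1/2}\alpha_j$ for all $j>k$. By the inductive hypothesis, both $|A_{ik}|$ and $r|A_{ij}|$ are $\lesssim\alpha_i^{1/2}\alpha_k\le\alpha_k^{3/2}$. Hence (12) gives $|A_{kj}|\lesssim\alpha_k^{3/2}/r=\alpha_k^{1/2}\alpha_j$.

By (9), $\|D\|^2\lesssim1$.

(b) For each $i<j$, include $w=e_i+re_j$ with $r=(\alpha_i/\alpha_j)^{1/2}$. Then $\alpha_i\le\alpha_w\le\alpha_j$, and $\alpha_w\asymp r\alpha_j$ by (2). From (10) and (11) we get $r|A_{ij}|\lesssim(r\alpha_j)^{3/2}$. Thus
$$
\frac{A_{ij}^2}{\alpha_i\alpha_j^2}\lesssim\Big(\frac{\alpha_j}{\alpha_i}\Big)^{1/2}\le\alpha_1^{-1/2}.
$$

For $B_{ij}$ we need the correlation between the fits. Consider
$$
H=\frac{ww^Tk_{\psi_w}-E_{ii}k_{\theta_i}-r^2E_{jj}k_{\theta_j}}{2r}\in\mathcal H_W .
$$
It satisfies $\int\operatorname{tr}HD=B_{ij}$, so $B_{ij}^2\le\operatorname{Var}Z(H)$. By (3), the contributions of the $(i,j)$ and $(j,j)$ entries to this variance are bounded by
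$$
\int k_{\psi_w}^2f_if_j\lesssim\int\frac{f_j}{g_{\psi_w}}\lesssim1+\frac{\alpha_j^2}{\alpha_w},
$$
$$
r^2\int(k_{\psi_w}-k_{\theta_j})^2f_j^2\lesssim r^2\Big(1+\frac{\alpha_j^4}{\alpha_w^3}\Big)\lesssim1+\frac{\alpha_j^2}{\alpha_w}.
$$
The interval $[\psi_w,\theta_i]$ has length at most $\alpha_w$, and $g_\psi\gtrsim f_i$ for $\psi$ in it. So the two bounds in (3) give
$$
|k_{\psi_w}-k_{\theta_i}|\,f_i\lesssim\min(1,\alpha_w/\sqrt s).
$$
The $(i,i)$ entry therefore contributes $\lesssim r^{-2}\alpha_w\asymp\alpha_j^2/\alpha_w$.

Finally, $\alpha_j^2/\alpha_w\asymp\alpha_j^{3/2}\alpha_i^{-1/2}\le\alpha_1^{-1/2}$. By (9), $\|D\|^2\lesssim\alpha_1^{-1/2}$. ∎

The next lemma shows that both parts are sharp. When slow and fast components coexist, their cross-covariances must be measured twice, once at low frequencies and once at high frequencies.

**Lemma 10.** *Let $1\le n<N$ and $0<\alpha\le1/4$. Suppose that $\alpha\le\alpha_i\le2\alpha$ for $i\le n$, and that $\alpha_j\ge1/2$ for $j>n$. If $|W|<m_1+n(N-n)$, then $\operatorname{eff}(W)\lesssim\sqrt\alpha$.*

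*Proof.* For $\zeta=e^{\mathrm i\lambda}$ and $\beta=(\zeta-\psi_w)/(1-\psi_w\zeta)$, we have
$$
1-\beta=\frac{(1+\psi_w)(1-\zeta)}{1-\psi_w\zeta},\qquad1+\beta=\frac{\alpha_w(1+\zeta)}{1-\psi_w\zeta}.
$$
Also $|1-\zeta|=\sqrt s$ and $|1-\psi_w\zeta|\ge\max(\alpha_w,\sqrt s/2)$. Hence $|1-\beta^2|\lesssim\min(\sqrt s/\alpha_w,\ \alpha_w/\sqrt s)$. Since its factors have modulus one, the product $h$ of Lemma 5 satisfies
$$
|1-h|\lesssim\sum_{w\in W''}\min\Big(\frac{\sqrt s}{\alpha_w},\frac{\alpha_w}{\sqrt s}\Big). \tag{13}
$$

Split $W$ into $W_-=\{w:\alpha_w\le\sqrt\alpha\}$ and $W_+=\{w:\alpha_w>\sqrt\alpha\}$. Because
$$
d(n)+d(N-n)=m_1+n(N-n),
$$
either $|W_-|<d(n)$ or $|W_+|<d(N-n)$.

*Case 1: $|W_-|<d(n)$.* Apply Lemma 5 with $W'=W_-$, $W''=W_+$ and a nonzero $M\in\mathcal M_{\{1,\dots,n\}}$. Put $D=M$ and $R=M\operatorname{Re}h$. By (13),
$$
\int\frac{(1-\operatorname{Re}h)^2}s\lesssim\int\frac{\min(1,s/\alpha)}s\lesssim\alpha^{-1/2}.
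$$
For $i\le n$ and any $j$ we have $f_if_j\gtrsim s\alpha_j^2$. Integrating over $|\lambda|\le\alpha$ also shows that $\int(f_if_j)^{-1}\gtrsim(\alpha\alpha_j^2)^{-1}$. Thus
$$
\int\frac{(1-\operatorname{Re}h)^2}{f_if_j}\lesssim\sqrt\alpha\int\frac1{f_if_j}.
$$
Multiplying by $M_{ij}^2$ and summing gives $\|D-R\|^2\lesssim\sqrt\alpha\,\|D\|^2$.

*Case 2: $|W_+|<d(N-n)$.* Apply Lemma 5 with $W'=W_+$, $W''=W_-$ and a nonzero $M\in\mathcal M_{\{n+1,\dots,N\}}$. Put $D=sM$ and $R=M\operatorname{Re}[2(1-\zeta)h]$. Since $s=\operatorname{Re}2(1-\zeta)$, (13) gives
$$
\big|s-\operatorname{Re}[2(1-\zeta)h]\big|\le2\sqrt s\,|1-h|\lesssim\min(\sqrt s,\sqrt\alpha).
$$
For $j>n$ and any $i$ we have $f_if_j\gtrsim s$ and $\int s^2/(f_if_j)\gtrsim1$. As $\int\min(s,\alpha)/s\lesssim\sqrt\alpha$, we again obtain $\|D-R\|^2\lesssim\sqrt\alpha\,\|D\|^2$.

In both cases, the first inequality in (7) completes the proof. ∎

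We can now state the main result.

**Theorem 11.** *For $0<\alpha\le1/4$, let $F_m(\alpha)$ be the infimum of $\operatorname{eff}_m$ over all models (1) whose smoothing constants are at least $\alpha$. There are constants $c,C>0$, depending only on $N$, such that*
$$
\begin{array}{ll}
F_m(\alpha)=0 & \text{if } m<m_1,\\[2pt]
c\sqrt\alpha\le F_m(\alpha)\le C\sqrt\alpha\quad & \text{if } m_1\le m<m_2,\\[2pt]
c\le F_m(\alpha)\le1-c & \text{if } m_2\le m<N^2,\\[2pt]
F_m(\alpha)=1 & \text{if } m\ge N^2.
\end{array}
$$

*Proof.* The first line was shown in the proof of Theorem 6, and the last follows from part (a) of that theorem. The two lower bounds are Lemma 9. The upper bound in the second line is Lemma 10 with $n=\lfloor N/2\rfloor$. For the upper bound in the third line, apply (8) to one fixed model with distinct smoothing constants in $[1/4,1/2]$. ∎

A design that is not tailored to the model, such as that of META, can do much worse than $\sqrt\alpha$.

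**Corollary 12.** *Fix a design $W$ in the original coordinates, and a unit vector $v$ parallel to none of its elements. Let $\Sigma_\epsilon=I$ and $\Sigma_\eta=I-(1-q)vv^T$. Then $\operatorname{eff}(W)=O(\alpha_1^3)$ as $q\to0$.*

*Proof.* The ratios $w^T\Sigma_\eta w/w^T\Sigma_\epsilon w$ stay bounded away from zero for $w\in W$, and hence so do the $\alpha_w$. Pass to canonical coordinates, and apply Lemma 5 with $W''=W$ and $M=E_{11}$. By (13), $1-\operatorname{Re}h=|1-h|^2/2=O(s)$. For $D=M$ and $R=M\operatorname{Re}h$, we get $\|D-R\|^2=O(1)$, while $\|D\|^2\asymp\alpha_1^{-3}$. Now use (7). ∎

**Remark 13.** This does not contradict the simulations in [9], which favour META. Their benchmark is ML on the VMA(1) form, which does not by itself impose the symmetry of $\Gamma_1$. Ours is ML in model (1).

## 6 Models with a stochastic slope

Two other trend models have aggregates of their own type. After two differences, the smooth-trend (Hodrick–Prescott) model of [10] has $f=\Sigma_\xi+s^2\Sigma_\epsilon$. The local linear trend model has $f=\Sigma_\xi+s\Sigma_\eta+s^2\Sigma_\epsilon$. We assume that all these matrices are positive definite.

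Let $\mathcal P$ be $\operatorname{span}\{1,s^2\}$ or $\operatorname{span}\{1,s,s^2\}$, respectively, and let $\mathcal D$ consist of the symmetric matrices with entries in $\mathcal P$. The scores of the univariate fits span
$$
\mathcal H_W=\operatorname{span}\{ww^Tp/(w^Tfw)^2:w\in W,\ p\in\mathcal P\}.
$$
As in Proposition 4, we define $\operatorname{eff}(W)=\min_{0\neq D\in\mathcal D}\|\Pi_WD\|^2/\|D\|^2$.

**Proposition 14.** *(a) In the smooth-trend model, $\operatorname{eff}_m=1$ if and only if $m\ge m_*$, where $m_*$ is formed from the multiplicities of the eigenvalues of $\Sigma_\xi\Sigma_\epsilon^{-1}$.*

*(b) In the bivariate local linear trend model with $f=\operatorname{diag}(f_1,f_2)$ and $f_1,f_2$ coprime polynomials in $s$, we have $\operatorname{eff}_m<1$ for every $m$, although $\operatorname{eff}_m\to1$ as $m\to\infty$.*

*Proof.* We use the following fact. Let $p_n,Q_n$ be polynomials in $s$ of bounded degree, with $Q_n\to Q$ coefficientwise and $Q>0$ on $[0,4]$. If $p_n/Q_n$ converges in $L^2$, then so does $p_n$. Hence $p_n$ converges coefficientwise to some polynomial $p_\infty$, and the limit of $p_n/Q_n$ is $p_\infty/Q$.

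(a) Choose coordinates with $f_i=q_i+s^2$, and put $q_w=\sum w_i^2q_i/|w|^2$. The sufficiency argument of Theorem 6 applies with $(q+s^2)^{-1}$ and $(q+s^2)^{-2}$ in place of $P$ and $\dot P$.

For necessity, suppose that $|W_n|\le m<m_*$ and $\operatorname{eff}(W_n)\to1$. Use the counting argument of Theorem 6 and pass to a subsequence. We find an eigenvalue $q$ with index set $J$, a number $\Delta>0$, and matrices $M_n\in\mathcal M_J$ of unit norm such that every $w\in W_n$ satisfies either $w^TM_nw=0$ or $|q_w-q|\ge\Delta/2$.

The functions $M_n/(q+s^2)$ are scores. So there are $H_n\in\mathcal H_{W_n}$ with $\operatorname{tr}M_nH_n\to1/(q+s^2)$ in $L^2$. But $\operatorname{tr}M_nH_n$ has denominator $\prod(q_w+s^2)^2$, taken only over vectors with $|q_w-q|\ge\Delta/2$. Along a further subsequence these denominators converge. By the fact above, the limit has no pole at $s^2=-q$, a contradiction.

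(b) Put $Q_t=tf_1+(1-t)f_2$. The vectors $e_1,e_2$ supply all the diagonal scores. The pair $(\sqrt t,\pm\sqrt{1-t})$, with $0<t<1$, supplies $E_{12}\,p/Q_t^2$ for every $p\in\mathcal P$. Riemann sums in Feynman's identity
$$
\int_0^1\frac{dt}{Q_t^2}=\frac1{f_1f_2}
$$
then approximate the off-diagonal scores. Hence $\operatorname{eff}_m\to1$.

Now suppose that designs $W_n$ of fixed size have efficiency tending to one. Passing to a subsequence, assume that their values $t=w_1^2/|w|^2$ converge. Choose $p$ of degree at most one with $p\equiv f_1'f_2\pmod{f_1}$. Then $p/(f_1f_2)$ is the $L^2$ limit of the $(1,2)$ entries $\phi_n$ of elements of $\mathcal H_{W_n}$. Each $\phi_n$ is a sum of terms $p_t/Q_t^2$ with $\deg p_t\le2$.

Choose $\kappa>0$ so small that
$$
K=\{s\in\mathbb C:|f_1|\le\kappa|f_2|\}
$$
is compact with smooth boundary, and such that $\kappa\ne(1-t)/t$ for every limiting value $t$. The set $K$ contains both zeros of $f_1$ and no zero of $f_2$.

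For $t>0$, both zeros of $Q_t$ satisfy $|f_1/f_2|=(1-t)/t$. Hence, for large $n$, the two zeros of each $Q_t$ are either both inside $K$ or both outside, and they stay away from $\partial K$. Since $p_t/Q_t^2=O(s^{-2})$ at infinity, its residues sum to zero. Therefore $\oint_{\partial K}\phi_n\,ds=0$.

By the fact above, $\phi_n$ converges uniformly on $\partial K$ to $p/(f_1f_2)$. But
$$
\oint_{\partial K}\frac{p}{f_1f_2}\,ds=\oint_{\partial K}\frac{f_1'}{f_1}\,ds=4\pi\mathrm i ,
$$
a contradiction. ∎

## 7 Conclusions

Univariate fits can recover all the information in multivariate simple exponential smoothing, but they need more aggregates than identification does. The thresholds for identification, bounded loss and full efficiency are exactly $N(N+1)/2$, $N(N+1)/2+\lfloor N^2/4\rfloor$ and $N^2$. The last one carries over to the Hodrick–Prescott model. For the local linear trend it can be infinite.

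The results have some limitations. They concern Gaussian noise and fixed $N$, and we have not optimized the dependence of the constants on $N$. The impossibility statements apply to smooth functions of the fits from a design that does not change with $T$, although that design may depend on the true model. We do not know whether finitely many aggregates can suffice for a generic local linear trend model with $N\ge3$.

In practice, the usual META design loses nothing asymptotically when the smoothing constants are equal, and it can lose heavily when slow and fast components are mixed. In the latter case, about twice as many fits, taken in estimated canonical coordinates, recover the precision of maximum likelihood.
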